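# The Oracle Complexity of an Inexact Proximal Step for Quasiconvex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of one iteration of the inexact proximal method of Papa Quiroz, Mallma Ramirez and Oliveira in $\mathbb R^n$. Suppose that the objective is quasiconvex and $L$-Lipschitz, with a $\rho$-weakly monotone Clarke subdifferential, on a ball of radius $R$ that confines the subproblem. For every proximal distance and every proximal parameter, $O(n^2\log^4(LR\rho/\epsilon))$ evaluations of the function and a subgradient give a point within $\epsilon$ of a valid iterate with error at most $\epsilon$. If the gradient is Lipschitz, they give a valid iterate itself. The quadratic dependence on $n$ is optimal up to logarithms. For the Euclidean distance and an oracle returning one subgradient, every randomized algorithm needs $\Omega(n^2/\log^2 n)$ evaluations on some nonsmooth instances with $L,\rho$ constant and $R,1/\epsilon$ polynomial in $n$. If $\rho$ is not bounded, it needs $2^{\Omega(n)}$.

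**Keywords:** Proximal point methods, quasiconvex minimization, Clarke subdifferential, oracle complexity, cutting planes.

## 1 Introduction

Proximal point methods replace a minimization problem by a sequence of regularized subproblems, see Rockafellar (1976) and Auslender and Teboulle (2006). For a convex objective on $\mathbb R^n$, each subproblem can be solved to accuracy $\epsilon$ with $O(n\log(1/\epsilon))$ evaluations, see Nemirovski and Yudin (1983). For a quasiconvex objective, the subproblem is in general not even quasiconvex.

We consider the problem

$$\min\{f(x):x\in\bar C\},\tag{1.1}$$

where $f$ is quasiconvex and locally Lipschitz and $C\subset\mathbb R^n$ is open and convex. Given the current point $y\in C$, a parameter $\lambda>0$ and a proximal distance $d$, the classical iteration takes

$$x\in\arg\min\{f(u)+\lambda d(u,y):u\in\bar C\}.\tag{1.2}$$

Papa Quiroz, Mallma Ramirez and Oliveira (2015) replaced (1.2) by a local requirement, related to that of Humes and Silva (2005): find $x\in C$ and $g\in\partial^\circ f(x)$ such that

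$$\|y-x-e\|\le\max\{\|e\|,\|y-x\|\},\qquad e=g+\lambda\nabla_1d(x,y).\tag{1.3}$$

They proved convergence under summability conditions on the errors, and they argued that (1.3) is more practical than (1.2). We call $x$ an *$\epsilon$-iterate* if (1.3) holds with $\|e\|\le\epsilon$. The following results bear on the cost of finding one.

Kaplan and Tichatschke (1998) and Langenberg and Tichatschke (2012) gave classes of functions for which the subproblem is convex when $\lambda$ is large. In the same spirit, Remark 4.3 of Papa Quiroz et al. (2015) requires $d$ to be strongly convex and $\lambda$ to exceed a multiple of the weak monotonicity constant $\rho$ of $\partial^\circ f$.

Freund and Jarre (2001) proved that globally minimizing a convex function plus one quasiconvex ratio is NP-complete. They also reduced that problem to a one-dimensional search over convex programs.

For general weakly convex functions, the known bounds for approaching a stationary point are polynomial in $1/\epsilon$, see Davis and Drusvyatskiy (2019), Davis et al. (2022) and Li and Pan (2026). A logarithmic bound holds for smooth functions of one variable, see Chewi et al. (2023), and is impossible for two variables, see Vavasis (1993). For general Lipschitz functions, Kornowski and Shamir (2022) proved a lower bound exponential in $n$.

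These works leave two questions about (1.3):

- Is the local iteration provably easier than the global one when $\lambda$ is too small to make the subproblem convex?
- Is it as easy as a convex subproblem, and is quasiconvexity alone enough to make it tractable?

In this paper we answer both, counting calls to an oracle that returns $f(x)$ and one Clarke subgradient. Suppose that $f$ is $L$-Lipschitz and $\partial^\circ f$ is $\rho$-weakly monotone on a ball of radius $R$ that confines the subproblem (Assumptions A, B and C of Section 4).

The answer to the first question is yes. For every $d$ and $\lambda$, a point within $\epsilon$ of an $\epsilon$-iterate can be found with $O(n^2\log^4(LR\rho/\epsilon))$ calls (Theorem 4.1). On the same class, (1.2) needs exponentially many (Remark 4.2). The upper bound follows from a general result on sums of two functions that are both quasiconvex and weakly convex (Theorem 3.1).

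The answer to the second question is no. For the Euclidean distance, and with the other parameters polynomial in $n$, every randomized algorithm needs

$$\Omega\!\left(\frac{n^2\ell}{\log^2(n\ell)}\right)\ \text{ calls when }\ \rho=8^{\ell+5},\quad 1\le\ell\le2^{n/8}$$

(Theorem 5.1). So the worst-case cost is quadratic in the dimension up to logarithms, and it is exponential without a bound on $\rho$.

Section 2 collects basic results. Section 3 treats sums of two quasiconvex functions, and Section 4 applies this to the proximal step. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Basic Results

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the vector of ones. Inequalities between vectors are componentwise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 Subdifferentials and Proximal Distances

Let $f$ be locally Lipschitz near a convex set $B$. Its Clarke subdifferential $\partial^\circ f$ is *$\rho$-weakly monotone on $B$* if

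$$\langle g-g',x-x'\rangle\ge-\rho\|x-x'\|^2\qquad\text{for } x,x'\in B,\ g\in\partial^\circ f(x),\ g'\in\partial^\circ f(x').$$

For almost every $t$, the derivative of $f(x+t(u-x))$ equals $\langle g_t,u-x\rangle$ for some $g_t\in\partial^\circ f(x+t(u-x))$, see Clarke (1990), Theorem 2.3.10. Integration gives, for $x,u\in B$ and $g\in\partial^\circ f(x)$,

$$f(u)\ge f(x)+\langle g,u-x\rangle-\tfrac\rho2\|u-x\|^2.\tag{2.1}$$

Hence $f+\frac\rho2\|\cdot\|^2$ is convex on $B$. Conversely, (2.1) implies $\rho$-weak monotonicity. If $f$ is quasiconvex, applying (2.1) at $x+t(u-x)$ and letting $t\downarrow0$ gives

$$f(u)\le f(x)\ \Longrightarrow\ \langle g,u-x\rangle\le0.\tag{2.2}$$

We use the following sum rule, see Rockafellar and Wets (1998), 10.1 and 10.10. If $q$ is proper, lower semicontinuous and convex, $f$ is Lipschitz near $x\in\operatorname{dom}q$, and $x$ is a local minimizer of $f+q$, then $0\in\partial^\circ f(x)+\partial q(x)$.

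Proximal distances were introduced by Auslender and Teboulle (2006). We need only these properties: for $y\in C$, the function $d(\cdot,y)$ is nonnegative, lower semicontinuous, convex, coercive and continuously differentiable on $C$; it vanishes at $y$; its domain lies in $\bar C$; and its subdifferential has domain $C$.

### 2.2 Cutting Planes

Let $X\subset\mathbb R^n$ be compact and convex, with nonempty interior and diameter $D$.

**Definition 2.1** *Given $\rho,W>0$, a function $h:X\to\mathbb R$ is admissible if it is quasiconvex, $h+\frac\rho2\|\cdot\|^2$ is convex, and $\sup h-\inf h+\rho D^2\le W$. An oracle for $h$ returns, at $x\in\operatorname{int}X$, the value $h(x)$ and a vector $g$ for which $h$ satisfies (2.1) for all $u\in X$.*

An admissible $h$ satisfies (2.2). For $u,v\in X$ and $s\in[0,1]$ it also satisfies

$$h((1-s)u+sv)\le(1-s)h(u)+sh(v)+\tfrac\rho2 s\|u-v\|^2\le h(u)+sW.\tag{2.3}$$

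For every constant $t$, the function $\max\{h,t\}$ is again admissible.

A *cutting scheme* is the classical center of gravity method. It starts from $K_1=X$ and proposes the centroid $c_i\in\operatorname{int}X$ of $K_i$. On receiving $a_i\ne0$, it sets $K_{i+1}=\{u\in K_i:\langle a_i,u-c_i\rangle\le0\}$. A point $u$ with $\langle a_i,u-c_i\rangle>0$ is said to be *cut off* at $c_i$.

**Lemma 2.1** *Let $0<\theta\le1/2$ and $N(\theta)=\lceil3n\ln(1/\theta)\rceil$. After $N(\theta)$ cuts, for every $u\in X$ some point of $(1-\theta)u+\theta X$ has been cut off.*

Proof. By Grünbaum (1960), each cut leaves at most $2/3$ of the volume. The remaining volume is therefore less than $\theta^n\operatorname{vol}X$, which is the volume of $(1-\theta)u+\theta X\subset X$. ∎

Consequently, a convex function with oscillation at most $2W$ is minimized to accuracy $\xi\le W$ at a point of $\operatorname{int}X$ with $N(\xi/(2W))$ calls. One cuts with subgradients, stops if a subgradient vanishes, and keeps the best center.

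The subgradient of a quasiconvex function may vanish far from the minimizers, and then it gives no cut. The next lemma recovers a cut when a lower point is known. Its bisection is adapted from Lemma 3.9 of Davis et al. (2022).

**Lemma 2.2** *Let $h$ be admissible, $0<\eta\le W/2$, and $w,c\in\operatorname{int}X$ with $h(w)\le h(c)-\eta$. With $O(\log(W/\eta))$ calls one finds $a\ne0$ such that*

$$u\in X,\ \langle a,u-c\rangle>0\ \Longrightarrow\ h(u)>h(c)-\eta.$$

Proof. Let $\varphi(s)=\max\{h(w+s(c-w)),\,h(c)-\eta\}$, so that $\varphi(1)-\varphi(0)=\eta$. Bisect $[0,1]$, always keeping a half with the larger increment of $\varphi$, until the length is $\mu\le\eta/W$. The last interval $[s-\mu,s]$ satisfies $\varphi(s)-\varphi(s-\mu)\ge\eta\mu$.

Put $p=w+s(c-w)$. Then $h(p)=\varphi(s)>h(c)-\eta$ and $h(p-\mu(c-w))\le h(p)-\eta\mu$. Let $a$ be the vector returned at $p$. By (2.1),

$$\langle a,c-w\rangle\ge\eta-\tfrac12\mu\rho D^2\ge\eta/2.$$

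Thus $a\neq0$ and $\langle a,c-p\rangle\ge0$. If $\langle a,u-c\rangle>0$, then $\langle a,u-p\rangle>0$, and (2.2) gives $h(u)>h(p)$. ∎

## 3 Sum of Two Quasiconvex Functions

Let $h_1,h_2$ be admissible, $F=h_1+h_2$, $y\in\operatorname{int}X$ and $0<\xi\le W/2$. Put $\Lambda=\log(W/\xi)$. After subtracting constants we may assume $h_1(y)=h_2(y)=0$.

We first solve a problem in which each summand is truncated at a value already observed. We then show that its solution either solves the original problem or reveals a lower value of one summand.

### 3.1 The Truncated Problem

Suppose that we know points $w_i\in\operatorname{int}X$ with $t_i=h_i(w_i)\le0$. Define

$$\tilde h_i=\max\{h_i,t_i\},\qquad\tilde F=\tilde h_1+\tilde h_2,$$

$$G_r=\max\{\tilde h_1+r,\ \tilde h_2-r\},\qquad\Theta(r)=\inf_XG_r.$$

The function $G_r$ is the scalarization of Pascoletti and Serafini (1984). The function $\Theta$ is 1-Lipschitz, and $|\tilde h_i|\le W$.

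**Lemma 3.1** *For $r\in\mathbb R$ and $0<\eta\le W/2$, one finds $z_r\in\operatorname{int}X$ with $G_r(z_r)\le\Theta(r)+2\eta$ using $O(n\log^2(W/\eta))$ calls.*

Proof. Run a cutting scheme for $N(\theta)$ cuts, with $\theta=\eta/W$. At a center $c$, let $i$ attain the maximum in $G_r(c)$. If $h_i(c)\le t_i+\eta$, then $G_r(c)\le\Theta(r)+\eta$, because $\tilde h_i\ge t_i$ everywhere. In that case return $c$. Otherwise cut with the vector that Lemma 2.2 gives for $h_i,w_i,c$. Every $u'\in X$ cut off at $c$ then has $G_r(u')>G_r(c)-\eta$.

Suppose that all the cuts are made, and let $u\in X$. By Lemma 2.1, some $u'\in(1-\theta)u+\theta X$ is cut off at some center $c$. By (2.3), $G_r(c)<G_r(u')+\eta\le G_r(u)+2\eta$. Return the best center. ∎

**Proposition 3.1** *With $O(n\Lambda^3)$ calls one finds $z\in\operatorname{int}X$ such that*

$$\tilde F(z)\le\xi,\qquad\tilde F(u)+\rho\|u-z\|^2\ge\tilde F(z)-\xi\quad\forall u\in X.\tag{3.1}$$

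Proof. Take $\eta=\xi^2/(96W)$ and write $\hat\Theta(r)=G_r(z_r)$. We maintain a pair $(r,\Delta)$ with

$$\hat\Theta(r)\le\min\{\hat\Theta(r-\Delta),\ \hat\Theta(r+\Delta),\ \hat\Theta(0)\}.\tag{3.2}$$

This holds for $(0,2W)$, since $\hat\Theta(0)\le2\eta\le W\le\hat\Theta(\pm2W)$. It is preserved if we replace $r$ by the best of $r,\ r\pm\Delta/2$ and then halve $\Delta$. After $O(\Lambda)$ steps we have $\xi/8<\Delta\le\xi/4$ and $|r|\le2W$.

Put $z=z_r$ and $M=G_r(z)$. Then

$$\tilde h_1(z)\le M-r,\qquad\tilde h_2(z)\le M+r,\qquad\tilde F(z)\le2M\le4\eta\le\xi.$$

By (3.2), $\Theta\ge M-2\eta$ at the three points $r,\ r\pm\Delta$.

Fix $u\in X$ and define

$$A_1=\tilde h_1(u)+\tfrac\rho2\|u-z\|^2-(M-r),\qquad A_2=\tilde h_2(u)+\tfrac\rho2\|u-z\|^2-(M+r).$$

Let $\alpha=(A_1+A_2)/2$ and $\beta=(A_2-A_1)/2$, so that $|\beta|\le3W$. For $z_s=z+s(u-z)$, inequality (2.3) gives $\tilde h_1(z_s)\le M-r+sA_1$ and $\tilde h_2(z_s)\le M+r+sA_2$. Therefore

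$$\Theta(r+s\beta)\le G_{r+s\beta}(z_s)\le M+s\alpha,\qquad0\le s\le1.$$

If $|\beta|\le\Delta$, take $s=1$. Since $\Theta$ is 1-Lipschitz, we get $\alpha\ge-2\eta-\Delta\ge-\xi/2$.

If $|\beta|>\Delta$, take $s=\Delta/|\beta|$. We get $\alpha\ge-2\eta|\beta|/\Delta\ge-48\eta W/\xi=-\xi/2$.

In both cases $\tilde F(u)+\rho\|u-z\|^2=2M+2\alpha\ge\tilde F(z)-\xi$. ∎

### 3.2 The Algorithm

**Initialization:** Start two cutting schemes on $X$, one for each $h_i$. Denote their current centers by $c^{(1)}$ and $c^{(2)}$.

**Main Steps:**

1. For $i=1,2$, let $w_i$ be whichever of $c^{(i)}$ and $y$ has the smaller value of $h_i$. Compute $z$ by Proposition 3.1.
2. Compute $u^+\in\operatorname{int}X$ minimizing the convex function $\Phi=F+\rho\|\cdot-z\|^2$ over $X$ to accuracy $\xi$.
3. If $\Phi(u^+)\ge F(z)-3\xi$, stop and return $z$.
4. Choose $i$ with $h_i(u^+)<h_i(c^{(i)})-\xi$. Cut the $i$-th scheme with the vector that Lemma 2.2 gives for $h_i$, $w=u^+$, $c=c^{(i)}$ and $\eta=\xi/2$. Return to Step 1.

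**Theorem 3.1** *Let $h_1,h_2$ be admissible. The algorithm is well defined. It stops after $O(n^2\Lambda^4)$ calls, at a point $z\in\operatorname{int}X$ such that*

$$F(z)\le F(y)+\xi,\qquad F(u)+\rho\|u-z\|^2\ge F(z)-4\xi\quad\forall u\in X.\tag{3.3}$$

*If the oracle of each $h_i$ returns $g=0$ only at minimizers of $h_i$, such a point can be found with $O(n\Lambda^2)$ calls.*

Proof. If the algorithm stops, Steps 2 and 3 give $\inf\Phi\ge F(z)-4\xi$. Also $F(z)\le\tilde F(z)\le\xi$. This is (3.3).

If it does not stop in Step 3, then by (3.1)

$$F(u^+)+\rho\|u^+-z\|^2<\tilde F(z)-3\xi\le\tilde F(u^+)+\rho\|u^+-z\|^2-2\xi.$$

So $\tilde h_i(u^+)-h_i(u^+)>\xi$ for some $i$. This means $h_i(u^+)<t_i-\xi\le h_i(c^{(i)})-\xi$, and Step 4 is possible.

Each point cut off in Step 4 has $h_i>h_i(c^{(i)})-\xi/2>\inf h_i+\xi/2$. Choose $u$ with $h_i(u)\le\inf h_i+\xi/4$ and put $\theta=\xi/(4W)$. By (2.3), no point of $(1-\theta)u+\theta X$ is ever cut off by the $i$-th scheme. By Lemma 2.1, that scheme receives fewer than $N(\theta)$ cuts. Hence there are $O(n\Lambda)$ rounds.

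Step 1 costs $O(n\Lambda^3)$ calls and Step 4 costs $O(\Lambda)$. Step 2 costs $O(n\Lambda)$, because $\Phi$ has oscillation at most $2W$ and has the subgradient $g_1+g_2+2\rho(x-z)$ at $x$. This proves the first assertion.

For the second, use $\tilde h_i=h_i$. In Lemma 3.1, cut with the vector $g$ returned for the active $h_i$, which is valid by (2.2). If $g=0$, the center minimizes $h_i$ and hence $G_r$. Each evaluation now costs $O(n\Lambda)$ calls, and the proof of Proposition 3.1 gives (3.3) directly. ∎

**Remark 3.1** The theorem does not extend to three summands. Any $\varphi$ on $[0,1]^2$ with a 1-Lipschitz gradient is the sum of the quasiconvex functions $\varphi+\|x\|^2$, $-x_1^2$ and $-x_2^2$. Finding an $\epsilon$-KKT point of such a $\varphi$ deterministically takes $\Omega(\epsilon^{-1/2})$ calls, see Vavasis (1993) and Hollender and Zampetakis (2023).

## 4 The Proximal Step

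Fix a proximal distance $d$, a point $y\in C$ and $\lambda>0$. Let $L,R,\rho\ge1$ be known constants and put $B=\{x\in\bar C:\|x-y\|\le R\}$.

**Assumption A.** $f$ is quasiconvex, locally Lipschitz near $B$, and $L$-Lipschitz on $B$.

**Assumption B.** $\partial^\circ f$ is $\rho$-weakly monotone on $B$.

**Assumption C.** $f(x)+\lambda d(x,y)\ge f(y)$ for all $x\in\bar C$ with $\|x-y\|=R$.

If $f$ is bounded below, Assumption C holds for all large $R$ by coercivity of $d$. We impose no relation between $\lambda$ and $\rho$. The distance $d$ is known, and only calls to the oracle of $f$ are counted.

### 4.1 Complexity Results

With $s=y-x$, the inequality in (1.3) holds if

$$\|e-\kappa s\|\le\kappa\|s\|\ \text{ for some }\kappa\in(0,1],\qquad\text{or}\qquad\langle e,s\rangle\ge\tfrac12\|s\|^2.\tag{4.1}$$

Indeed, the first condition gives $\|s-e\|\le\|s\|$ and the second gives $\|s-e\|\le\|e\|$. A small error alone does not imply (1.3). We therefore add a small quadratic term to the subproblem, which turns the error towards $s$.

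**Theorem 4.1** *Under Assumptions A, B and C, for $0<\epsilon\le1/2$, a deterministic algorithm finds a point within distance $\epsilon$ of an $\epsilon$-iterate with $O(n^2\log^4(LR\rho/\epsilon))$ calls. If $0\in\partial^\circ f(x)$ only at minimizers of $f$, then $O(n\log^2(LR\rho/\epsilon))$ calls suffice.*

Proof. Set

$$\kappa=\frac\epsilon{2R},\qquad\tau=\frac{\kappa\epsilon}{210\rho^2},\qquad q=\lambda d(\cdot,y)+\frac\kappa2\|\cdot-y\|^2,\qquad F=f+q,$$

and $X=\{x\in B:q(x)\le2LR\}$. This set is compact and convex, and $y\in\operatorname{int}X\subset C$. Both $f$ and $q$ are admissible on $X$ with $W=2LR+4\rho R^2$. Theorem 3.1 with $4\xi=\rho\tau^2$ gives a point $z$ satisfying (3.3) within the stated number of calls.

For $c\in\{z,y\}$, let $P(c)$ be the minimizer over $X$ of $\Psi_c=F+2\rho\|\cdot-c\|^2$. This function is lower semicontinuous and strongly convex on $B$ with modulus $3\rho$. Since $\Psi_z-\Psi_y$ is affine with gradient $4\rho(y-z)$,

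$$\|P(z)-P(y)\|\le2\|z-y\|.\tag{4.2}$$

By (3.3), $F(P(z))+2\rho\|P(z)-z\|^2\le F(z)\le F(P(z))+\rho\|P(z)-z\|^2+\rho\tau^2$. Hence

$$\|P(z)-z\|\le\tau.\tag{4.3}$$

Next we show that the artificial constraints defining $X$ are inactive at $x=P(c)$. We have $F(x)\le F(c)\le f(y)+\rho\tau^2$ and $\rho\tau^2<\min\{\kappa R^2/2,LR\}$. Assumption C then gives $\|x-y\|<R$, and the Lipschitz bound gives $q(x)<2LR$.

For $u\in B\cap\operatorname{dom}q$, the points $x+t(u-x)$ therefore lie in $X$ for small $t>0$. By convexity, $\Psi_c(u)\ge\Psi_c(x)$. So $x$ is a local minimizer of $\Psi_c$ on $\mathbb R^n$. The sum rule shows that $d(\cdot,y)$ has a subgradient at $x$, hence $x\in C$. It also gives $g\in\partial^\circ f(x)$ with

$$e=g+\lambda\nabla_1d(x,y)=\kappa s+4\rho(c-x),\qquad s=y-x.\tag{4.4}$$

The algorithm returns $c$, chosen as follows.

*Case 1: $\|z-y\|\ge9\rho\tau/\kappa$.* Take $c=z$. By (4.3), $\|x-c\|\le\tau\le\epsilon$ and $\kappa\|s\|\ge7\rho\tau$. By (4.4), $\|e-\kappa s\|\le4\rho\tau$. So (4.1) holds, and $\|e\|\le\kappa R+4\rho\tau\le\epsilon$.

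*Case 2: $\|z-y\|<9\rho\tau/\kappa$.* Take $c=y$. By (4.2) and (4.3),

$$\|x-c\|\le3\|z-y\|+\tau\le28\rho\tau/\kappa\le\epsilon.$$

Now $e=(\kappa+4\rho)s$. So (4.1) holds, and $\|e\|\le140\rho^2\tau/\kappa\le\epsilon$.

In both cases $x$ is an $\epsilon$-iterate within distance $\epsilon$ of $c$. ∎

### 4.2 Differentiable Case

**Corollary 4.1** *In Theorem 4.1, suppose also that $f$ is continuously differentiable on $\{x\in C:\|x-y\|\le R+1\}$ with a $\rho$-Lipschitz gradient. Then one more call gives an $\epsilon$-iterate itself.*

Proof. Keep $c$ and $x=P(c)$ from the previous proof. Let $\hat x$ minimize the known convex function $\langle\nabla f(c),\cdot\rangle+q+2\rho\|\cdot-c\|^2$ over $\mathbb R^n$. Then $\hat x\in C$. Subtracting the optimality conditions of $x$ and $\hat x$ and using the monotonicity of $\nabla q$, we get $4\rho\|\hat x-x\|\le\rho\|x-c\|$. Thus $\|\hat x-c\|\le\frac54\|x-c\|<1$. With $\hat s=y-\hat x$, the error at $\hat x$ is

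$$\hat e=\kappa\hat s+4\rho(c-\hat x)+\nabla f(\hat x)-\nabla f(c).$$

In Case 1, $\|\hat e-\kappa\hat s\|\le\frac{25}4\rho\tau\le7\rho\tau\le\kappa\|\hat s\|$, and $\|\hat e\|\le\kappa(R+2\tau)+7\rho\tau\le\epsilon$.

In Case 2, $\langle\hat e,\hat s\rangle\ge3\rho\|\hat s\|^2$, and $\|\hat e\|\le6\rho\|\hat s\|\le210\rho^2\tau/\kappa=\epsilon$.

In both cases (4.1) holds. ∎

**Remark 4.1** Apply Corollary 4.1 at iteration $k$, with radius $R_k$ and

$$\epsilon=\min\Big\{\frac12,\ \frac{\lambda_k}{k^2(\|x^{k-1}\|+R_k+1)}\Big\}.$$

Then $\sum\|e^k\|/\lambda_k$ and $\sum|\langle e^k,x^k\rangle|/\lambda_k$ are finite. These are the two error conditions of Papa Quiroz et al. (2015).

**Remark 4.2** The global iteration (1.2) has no such bound, by the standard argument of Nemirovski and Yudin (1983). Take $d=\frac12\|x-y\|^2$, $y=0$, $\lambda=1/n$ and

$$f_v(x)=-\max\{0,\ 1-\|x-v\|^2\}^2,\qquad v\in\{-1,1\}^n.$$

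Assumptions A, B and C hold with $L=2$, $\rho=8$ and $R=2\sqrt n$. The objective in (1.2) equals $-1/2$ at $v$. Outside the open unit ball about $v$ it is nonnegative, and the oracle returns $(0,0)$. These $2^n$ balls are disjoint. For uniformly random $v$, an algorithm making $N$ calls therefore solves (1.2) to accuracy $1/4$ with probability at most $(N+1)2^{-n}$.

## 5 Lower Bound

We build a function with many flat levels. Each can be crossed only through a narrow gate, whose position takes a long search to find. Hiding a narrow channel behind a one-dimensional search over nested intervals is the idea of Kornowski and Shamir (2022). Here it has to be made compatible with quasiconvexity, and then repeated at every level.

### 5.1 The Construction

**Lemma 5.1** *Let $\ell\ge1$ be an integer. To each $b\in\{-1,1\}^\ell$ one can assign $r(b)\in(-\frac18,\frac18)$ and a $C^1$ function $\psi_b:\mathbb R\to\mathbb R$ such that:*

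*a. $\psi_b$ vanishes outside $(-\frac18,\frac18)$, $|\psi_b'|\le\frac12$, and $\psi_b'$ is $2\cdot8^\ell$-Lipschitz;*

*b. $\psi_b(r(b))=r(b)$, and $|r(b)-r(b')|\ge8^{-\ell-1}$ for $b\ne b'$;*

*c. for each fixed $s$, the pair $(\psi_b(s),\psi_b'(s))$ takes at most $2\ell$ values as $b$ varies.*

Proof. Let $\phi$ be the even $C^1$ function that equals $1$ on $[-2,2]$, vanishes outside $(-6,6)$, and has $\phi''=-\frac14$ on $(2,4)$ and $\phi''=\frac14$ on $(4,6)$. Then $|\phi'|\le\frac12$. Put $\alpha_i=8^{-i-1}$, $r_0=0$, $r_i=r_{i-1}+b_i\alpha_i$, $r(b)=r_\ell$ and

$$\psi_b(s)=\sum_{i=1}^\ell b_i\alpha_i\,\phi\Big(\frac{s-r_{i-1}}{\alpha_i}\Big).$$

The $i$-th term vanishes outside $I_i=\{s:|s-r_{i-1}|<6\alpha_i\}$. It equals $b_i\alpha_i$ on the set $|s-r_{i-1}|\le2\alpha_i$, which contains both $I_{i+1}$ and $r_\ell$. So at each point at most one term has a nonzero derivative. This gives **a** and $\psi_b(r_\ell)=r_\ell$.

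If two strings first differ at position $i$, their values of $r_{i'}$ differ by at least $\frac{12}7\alpha_i$ for every $i'\ge i$. This completes **b**. It also shows that different prefixes $(b_1,\dots,b_{i-1})$ give disjoint intervals $I_i$.

If $s\notin I_1$, the pair in **c** is $(0,0)$ for every $b$. Otherwise let $i$ be the last index with $s\in I_i$. Then $s$ and $i$ determine the prefix, so the pair is determined by $(i,b_i)$. ∎

From now on $n$ exceeds a large absolute constant and $1\le\ell\le2^{n/8}$. Put

$$\nu=\lceil\log_2(8n^2\ell)\rceil,\qquad J=\lfloor n/(2\nu)\rfloor,\qquad m=n-1-J\nu,\qquad\sigma=8^{-\ell-1}/16.$$

Then $\nu\le n/4$, $n/(4\nu)\le J\le n/2-1$ and $m\ge n/3$. Write $x=(x_0,u,v_1,\dots,v_J)$ with $x_0\in\mathbb R$, $u\in\mathbb R^m$ and $v_j\in\mathbb R^\nu$.

For each level $j=1,\dots,J$ choose a *secret* $S_j=(b_j,\omega_j)$. Here $b_j=(b_{j1},\dots,b_{jm})$ consists of $m$ strings in $\{-1,1\}^\ell$, and $\omega_j\in\{1,2\}^\nu$. Define

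$$\chi_i(s)=s-\sum_{j=1}^J\psi_{b_{ji}}(s-j).$$

Then $\frac12\le\chi_i'\le\frac32$. The function $\chi_i$ maps each interval $[j-\frac14,j+\frac14]$ onto itself and is the identity elsewhere. Let $\bar u_j\in\mathbb R^m$ have coordinates $j+r(b_{ji})$, so that $\chi_i(\bar u_{ji})=j$.

Let $f_0$ be the maximum of the following functions: $x_0$; all $\chi_i(u_i)$; all coordinates $v_{j\mu}$; and $(j+v_{j\mu})/2$ for each pair $(j,\mu)$ with $\omega_{j\mu}=2$. Then

$$f_0(x)\le t\iff x\le p(t),\tag{5.1}$$

where $p(t)$ has coordinates

$$x_0=t,\qquad u_i=\chi_i^{-1}(t),\qquad v_{j\mu}=\begin{cases}t,&t\ge j,\\ j+\omega_{j\mu}(t-j),&t\le j.\end{cases}$$

Define the *gates*

$$\gamma_j(x)=3(x_0-j)+\max\big\{\|u-\bar u_j\|_\infty,\ 8\|v_j-j\mathbf1-(x_0-j)\omega_j\|_\infty\big\}$$

and the nondecreasing $C^1$ function

$$\zeta(s)=\begin{cases}s-\sigma,&s\le0,\\-(2\sigma-s)^2/(4\sigma),&0\le s\le2\sigma,\\0,&s\ge2\sigma.\end{cases}$$

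The objective is

$$f(x)=\max\Big\{0,\ f_0(x),\ \max_{1\le j\le J}\big[j+\zeta(\gamma_j(x))\big]\Big\}.\tag{5.2}$$

Each $\gamma_j$ is a maximum of affine functions whose gradients have squared norm at most $425$. So $f$ is a maximum of finitely many *pieces*, each a monotone $C^1$ function of an affine function. Every piece is quasiconvex and 21-Lipschitz, and its gradient is Lipschitz with constant $425/(2\sigma)\le8^{\ell+5}$.

The set $\partial^\circ f(x)$ is the convex hull of the gradients of the active pieces, see Clarke (1990), Proposition 2.3.12. Hence $f$ is quasiconvex and 21-Lipschitz, and it satisfies (2.1) on $\mathbb R^n$ with $\rho=8^{\ell+5}$.

For $t\le j$, the last norm in $\gamma_j(p(t))$ vanishes and the first is at most $2(j-t)$. Thus

$$\gamma_j(p(t))\le t-j\qquad(t\le j).\tag{5.3}$$

Together with $\zeta\le0$, this gives $j+\zeta(\gamma_j(p(t)))<t$ for every $t$. So $f(p(t))=t$ for $t\ge0$, and for $t>0$ only pieces of $f_0$ are active at $p(t)$.

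We take

$$C=\mathbb R^n,\quad d(x,y)=\tfrac12\|x-y\|^2,\quad y=(J+2)\mathbf1,\quad\lambda=\frac1{8n^2},$$

$$L=21,\quad R=n^2,\quad\rho=8^{\ell+5},\quad\epsilon=n^{-3}.\tag{5.4}$$

Assumptions A and B were checked above. Assumption C holds because $f\ge0$ and $f(y)=J+2\le\lambda R^2/2$.

**Proposition 5.1** *If $g\in\partial^\circ f(x)$ and $e=g+\lambda(x-y)$ satisfies $\|e\|<\lambda$, then $x=p(0)$. In particular, $p(0)$ is the only $\epsilon$-iterate.*

Proof. The coordinates of $p(0)$ lie in $[-J,0]$, so $\|y-p(0)\|\le n^{3/2}$. Since $p(0)$ minimizes $f$, (2.2) gives $\langle g,x-p(0)\rangle\ge0$. Therefore

$$\|e\|\,\|x-p(0)\|\ge\lambda\langle x-y,x-p(0)\rangle\ge\lambda\|x-p(0)\|\big(\|x-p(0)\|-n^{3/2}\big).$$

It follows that $\|x-y\|\le1+2n^{3/2}$, and then $\|g\|<4\lambda n^{3/2}=1/(2\sqrt n)$.

The gradient of every piece of $f_0$ has coordinate sum at least $1/2$. So some piece outside $f_0$ is active at $x$. All such pieces are at most $J$, hence $t=f(x)\in[0,J]$.

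By (5.1), $x\le p(t)\le y-\mathbf1$. Since $f(p(t))=t$, (2.2) gives

$$\langle e,p(t)-x\rangle\le-\lambda\langle y-x,p(t)-x\rangle\le-\lambda\|p(t)-x\|.$$

As $\|e\|<\lambda$, we get $x=p(t)$. A piece outside $f_0$ is active there, so $t=0$.

An exact minimizer in (1.2) exists and has $e=0$. Hence $p(0)$ is an $\epsilon$-iterate. ∎

### 5.2 Complexity Results

Order the possible pieces independently of the secrets. The oracle returns $(f(x),0)$ if some active piece has zero gradient at $x$. Otherwise it returns $f(x)$ and the gradient of the first active piece.

We say that $x$ *passes gate $j$* if $\gamma_j(x)<2\sigma$. Let $O_j(x)$ be the answer of the oracle if $f(x)>j$, and let $O_j(x)=(j,0)$ otherwise.

**Lemma 5.2**

*a. If $x$ does not pass gate $j$, the oracle answers $O_j(x)$.*

*b. $O_j(x)$ depends only on $x$, $b_j$ and $S_{j+1},\dots,S_J$. As $b_j$ varies, it takes at most $2m\ell+1$ values.*

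*c. A given point with $x_0\le j-2\sigma$ can pass gate $j$ for at most one value of $\omega_j$. A given point with $x_0>j-2\sigma$ can pass it for at most one value of $b_j$.*

Proof. **a.** Some piece of gate $j$ has value $j$ and zero gradient at $x$. So $f(x)\ge j$, and the answer is $(j,0)$ if equality holds.

**b.** Three kinds of pieces cannot be active with a value above $j$:

- the pieces of gates $j'\le j$;
- the pieces $\chi_i(u_i)$ with $u_i\le j-\frac14$;
- the pieces $(j'+v_{j'\mu})/2$ with $j'\le j$, which would then be smaller than $v_{j'\mu}$.

Among the other pieces, those of the form $\chi_i(u_i)$ with $|u_i-j|<\frac14$ depend on $b_j$ alone. The rest are determined by $S_{j+1},\dots,S_J$. So $O_j(x)$ is either the single answer obtained by ignoring these $\chi_i$, or the value and gradient of one of them. Lemma 5.1**c** gives the count.

**c.** Put $s=x_0-j$. If $x$ passes, the maximum in $\gamma_j(x)$ is less than $2\sigma-3s$. For $s\le-2\sigma$ this gives $\|(v_j-j\mathbf1)/s-\omega_j\|_\infty<\frac12$, which determines $\omega_j$. For $s>-2\sigma$ it gives $\|u-\bar u_j\|_\infty<8\sigma=\frac12\,8^{-\ell-1}$, which determines $b_j$ by Lemma 5.1**b**. ∎

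**Theorem 5.1** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $1\le\ell\le2^{n/8}$ be an integer, and take the data (5.4) and the oracle above. For every randomized algorithm making at most*

$$c_0\,\frac{n^2\ell}{\log^2(n\ell)}$$

*calls, there is a nonnegative $f$ satisfying Assumptions A, B and C on which it returns a point within distance $\epsilon$ of an $\epsilon$-iterate with probability at most $1/4$.*

Proof. Choose the secrets independently and uniformly. By averaging, it is enough to bound the success probability of a deterministic algorithm. Let $T=\lfloor m\ell/(2\nu)\rfloor$. Then

$$JT\ge\frac{n^2\ell}{48\nu^2},\qquad\nu=O(\log(n\ell)).$$

So for a suitable $c_0$ the algorithm makes $N<JT$ calls. Regard its output as query number $N+1$. Extend the algorithm arbitrarily, so that it produces queries $x^1,x^2,\dots$ for every sequence of answers.

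Put $k_{J+1}=1$. Let $k_j$ be the first $k\ge k_{j+1}$ such that $x^k$ passes gate $j$, with $k_j=\infty$ if there is none. By Proposition 5.1 and (5.3), a successful output has $\gamma_j\le-1+21\epsilon<0$ for all $j$. It passes every gate, so success implies $k_1\le N+1\le JT$. In that case $k_j-k_{j+1}<T$ for some $j$.

By Lemma 5.2**a**, the queries with $k_{j+1}\le k<k_j$ are answered by $O_j$. By Lemma 5.2**b** and downward induction on $j$, the index $k_j$ and the queries up to $x^{k_j}$ are functions of $S_j,\dots,S_J$.

Fix $j$ and condition on values of $S_{j+1},\dots,S_J$ with $k_{j+1}<\infty$. The secret $S_j$ is still uniform. Consider an auxiliary run in which all queries from number $k_{j+1}$ on are answered by $O_j$. Its queries agree with those of the true run up to and including number $k_j$. So $k_j-k_{j+1}<T$ requires one of the $T$ auxiliary queries numbered $k_{j+1},\dots,k_{j+1}+T-1$ to pass gate $j$.

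These $T$ queries do not depend on $\omega_j$. By Lemma 5.2**c**, the probability that one of them passes with $x_0\le j-2\sigma$ is at most $T2^{-\nu}$.

As $b_j$ varies, Lemma 5.2**b** shows that these queries range over at most

$$(2m\ell+1)^T\le2^{\nu T}\le2^{m\ell/2}$$

points. There are $2^{m\ell}$ values of $b_j$. By Lemma 5.2**c**, the probability that one of the queries passes with $x_0>j-2\sigma$ is at most $2^{-m\ell/2}$.

Summing over $j$ and using $JT\le n^2\ell$, the success probability is at most

$$JT2^{-\nu}+J2^{-m\ell/2}\le\tfrac18+n2^{-n/6}\le\tfrac14.\qquad∎$$

**Corollary 5.1** *For the data (5.4) with $\ell=1$, the worst-case number of calls needed to get within $\epsilon$ of an $\epsilon$-iterate lies between $\Omega(n^2/\log^2n)$ and $O(n^2\log^4n)$. If the same data are kept but $\rho$ may be any finite number, $\Omega(2^{n/8})$ calls are needed.*

Proof. Apply Theorems 4.1 and 5.1 with $\ell=1$, and Theorem 5.1 with $\ell=\lfloor2^{n/8}\rfloor$. ∎

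**Remark 5.1** A proximal step can thus be exponentially harder than approaching a stationary point of $f$ itself. Under Assumption A alone, run a cutting scheme on $B$ with the returned subgradients. By Theorem 2.1 of Aussel (1998), $\langle g,u-x\rangle>0$ implies $f(u)\ge f(x)$. So $O(n\log(LR/\epsilon))$ calls produce either a point with $0\in\partial^\circ f(x)$ or an $\epsilon^2$-minimizer of $f$ on $B$. By Ekeland's principle, the latter is within $\epsilon$ of an $\epsilon$-stationary point of $f$ on $B$.

## 6 Conclusion and Future Works

- Under Assumptions A, B and C, the local iteration (1.3) is exponentially cheaper than the global iteration (1.2) in the worst case, and no lower bound on $\lambda$ in terms of $\rho$ is needed. Its cost is quadratic in the dimension up to logarithms. It becomes nearly linear when all stationary points of $f$ are minimizers.

- We have counted oracle calls, and have not counted the work of computing centroids or of solving problems that involve only $d$. The exact powers of the logarithms remain open. So does the lower bound for functions with Lipschitz gradients, since the functions (5.2) are nonsmooth.

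- For nonsmooth $f$, Theorem 4.1 returns a point close to a valid iterate, not the iterate itself. We have not analyzed the outer method restarted from such points for a general proximal distance.
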